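# A short proof of the law of large numbers for nearest neighbour statistics with bounded kurtosis

Claude

*Autonomous unpublished manuscript*

Given $n$ independent and identically distributed points in $\mathbb R^d$, consider the average of a measurable function of each point and its $k$ nearest neighbours, where $k$ is fixed. Evans (2008) stated that if the sampling distribution is continuous and the summands have uniformly bounded kurtosis, then the error of this average, divided by the standard deviation of one summand, tends to zero almost surely. We give a short, self-contained proof based on a single truncation and the bounded differences inequality. Under the same kurtosis condition, the proof applies to every sampling distribution, continuous or not, and shows that the normalized error is almost surely $o(n^{-\theta})$ for each $\theta<1/8$.

**Keywords: nearest neighbours; strong law of large numbers; bounded differences; truncation**

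## 1. Introduction

Fix integers $d,k\ge1$, a norm $\|\cdot\|$ on $\mathbb R^d$ and a measurable function $h:(\mathbb R^d)^{k+1}\to\mathbb R$. For $n>k$, a list of points $x=(x_1,\dots,x_n)$ and an index $i$, arrange the indices $j\ne i$ in increasing order of $\|x_j-x_i\|$, with the smaller index first in the event of a tie. Write $\nu_i(\ell)$ for the $\ell$th index in this order, and put

$$
h_{i,n}(x)=h(x_i,x_{\nu_i(1)},\dots,x_{\nu_i(k)}). \tag{1.1}
$$

Now take independent and identically distributed random vectors $X_1,X_2,\dots$ in $\mathbb R^d$, and abbreviate $h_{i,n}(X_1,\dots,X_n)$ to $h_{i,n}$. For every $i$, the variable $h_{i,n}$ is the same measurable function of $X_i$ and the remaining points taken in their original order. Hence $h_{1,n},\dots,h_{n,n}$ have a common distribution. We denote its mean by $\mu_n$ and its variance by $\sigma_n^2$, and assume that $0<\sigma_n<\infty$, so that the kurtosis is defined. With $\mathcal E$ denoting expectation, set

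$$
H_n=\frac1n\sum_{i=1}^n h_{i,n},\qquad
h^*_{i,n}=\frac{h_{i,n}-\mu_n}{\sigma_n},\qquad
H_n^*=\frac1n\sum_{i=1}^n h^*_{i,n}. \tag{1.2}
$$

The kurtosis is $\kappa_n=\mathcal E\big((h^*_{1,n})^4\big)$. We prove the following strong law.

**Theorem 1.1.** *For any sampling distribution, if $\sup_{n>k}\kappa_n<\infty$, then*

$$
\left|\frac{H_n-\mu_n}{\sigma_n}\right|\to0\quad\text{a.s. as } n\to\infty. \tag{1.3}
$$

For continuous sampling distributions and $l^p$-norms, this is the main theorem of Evans (2008, theorem 1.1). We obtain it from a tail bound for a single sample size. Throughout, $b=2k(5^d+1)+1$.

**Theorem 1.2.** *For any sampling distribution, any $n>k$ with $\kappa_n<\infty$ and any $\epsilon>0$,*

$$
P(|H_n^*|>\epsilon)\le 2\exp\left(-\frac{\epsilon^2n^{1/4}}{32b^2}\right)+\frac{4\kappa_n}{\epsilon\, n^{9/8}}. \tag{1.4}
$$

To prove this, we cut off the normalized summands at height $t=n^{3/8}$. Moving one sample point alters at most $b$ summands, so the truncated average is exponentially concentrated, because $t$ is much smaller than $n^{1/2}$. The discarded part has expected absolute value at most $\kappa_n/t^3$, which is summable for bounded $\kappa_n$ because $t$ exceeds $n^{1/3}$ by a power of $n$.

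The argument of Evans (2008) compares samples of sizes $n$ and $n+1$. It uses the probability measure of nearest neighbour balls to estimate the changes in the summands, their mean and their variance. It then applies the Efron–Stein inequality, obtains convergence along the squares and interpolates between them. None of these steps is needed here, because (1.4) is already summable over all $n$.

We know of no other proof of the theorem for general $h$, but there are several related strong laws for unbounded summands. Penrose (2007, theorem 2.2) treats stabilizing functionals of samples with a density. He requires the cost of adding a point to have a polynomial almost sure bound and a bounded moment of order greater than four. Deb *et al.* (2020, theorem 3.1) treat a kernel statistic on geometric graphs, under a moment condition of order greater than four. Devroye & Györfi (2021) treat logarithms of the probabilities of nearest neighbour balls, using a fourth-moment version of the Efron–Stein inequality.

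Our tools are all standard. The cone argument in §4 is due to Stone (1977), and the calculation that adapts it to a general norm also appears in the appendix of Evans (2008). For bounded variables, combining cones with the bounded differences inequality is a well-known method; see Devroye *et al.* (1994), Devroye *et al.* (1996) and Azadkia & Chatterjee (2021). Truncation at a power of $n$ is classical. What we add is the observation that these tools alone yield the full theorem, together with a treatment of coincident points that makes continuity unnecessary. Both the geometric lemma and the concentration inequality are proved below.

## 2. Applications

Nothing in this section is used in the proofs of theorems 1.1 and 1.2.

### (a) Nearest neighbour distances

Suppose that $\kappa_n$ is bounded, and let $0\le\theta<1/8$ and $\delta>0$. With $\epsilon=\delta n^{-\theta}$, the two terms in (1.4) are $2\exp(-\delta^2n^{1/4-2\theta}/(32b^2))$ and $O(n^{\theta-9/8})$. Both are summable, so the Borel–Cantelli lemma gives

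$$
H_n-\mu_n=o(\sigma_n n^{-\theta})\quad\text{a.s.} \tag{2.1}
$$

For example, let $h_{i,n}$ be the distance from $X_i$ to its $k$th nearest neighbour. If these distances have bounded kurtosis and $\sigma_n=O(n^{-1/d})$, then their sample mean differs from its expectation by $o(n^{-1/d-\theta})$ almost surely.

### (b) Noise estimation

In regression problems, one observes independent and identically distributed pairs $(X_i,Y_i)$. Neighbours are determined by the positions $X_i$, but $h$ may depend on all $k+1$ pairs. An example is the summand $\prod_{\ell=1}^k(Y_i-Y_{\nu_i(\ell)})$, which Evans (2008) uses to estimate residual moments.

*If the distribution of $X_1$ has no atoms, then theorems 1.1 and 1.2 also hold in this setting.* To see this, redefine $h$ to be zero whenever its first two arguments have the same position. The $X_i$ are almost surely distinct, so almost surely no summand is changed. The proof of lemma 3.2 in §4b still applies: in its first case the neighbours themselves are unchanged, and in its second case the summand is zero both before and after the deletion. The rest of the argument is identical.

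For pairs, some condition on the positions is needed. Suppose that every $X_i$ is zero, the $Y_i$ are fair random signs, $k=1$ and $h_{i,n}=Y_{\nu_i(1)}$. Then $\mu_n=0$ and $\sigma_n=\kappa_n=1$, but $H_n\to Y_1$.

## 3. The bounded differences inequality

We use the following form of the inequality of McDiarmid (1989), which rests on the work of Hoeffding (1963) and Azuma (1967). The constant is not the best possible, but it allows a very short proof, which is given in appendix A.

**Theorem 3.1.** *Let $X_1,\dots,X_n$ be independent random elements of a measurable space, and let $c>0$. Let $f$ be a bounded measurable real function of $n$ arguments whose value changes by at most $c$ when any one argument is changed. Then $Z=f(X_1,\dots,X_n)$ satisfies*

$$
P(|Z-\mathcal EZ|>u)\le2\exp\left(-\frac{u^2}{2nc^2}\right)\qquad(u>0). \tag{3.1}
$$

The next lemma, proved in §4b, supplies the hypothesis of theorem 3.1. It is deterministic, and it allows both equal distances and coincident points.

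**Lemma 3.2.** *If $x,x'\in(\mathbb R^d)^n$ differ in only one entry, then $h_{i,n}(x)=h_{i,n}(x')$ for all but at most $b$ indices $i$.*

## 4. Proofs

### (a) A partition into cones

**Lemma 4.1.** *The set $\mathbb R^d\setminus\{0\}$ can be partitioned into cones $C_1,\dots,C_m$, with $m\le5^d$, such that any $u,v$ in the same cone with $\|u\|\le\|v\|$ satisfy $\|v-u\|<\|v\|$.*

*Proof.* Consider unit vectors $e_1,\dots,e_m$ at mutual distances of at least $1/2$. The open balls of radius $1/4$ about them are disjoint and lie in a ball of radius $5/4$, so comparing volumes gives $m\le5^d$. Choose such a family with $m$ as large as possible. Every unit vector is then at distance less than $1/2$ from some $e_r$.

For $u\ne0$, write $\hat u=u/\|u\|$, and place $u$ in $C_r$ for the first $r$ with $\|\hat u-e_r\|<1/2$. If $u$ and $v$ lie in the same cone, then $\|\hat v-\hat u\|<1$. If also $\|u\|\le\|v\|$, then

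$$
\|v-u\|=\big\|(\|v\|-\|u\|)\hat v+\|u\|(\hat v-\hat u)\big\|<(\|v\|-\|u\|)+\|u\|=\|v\|. \qquad\blacksquare
$$

### (b) Moving a sample point

*Proof of lemma 3.2.* Let $j$ be the entry in which $x$ and $x'$ differ. Since $b\ge k+1$, we may assume that $n\ge k+2$, so that neighbours remain defined when $x_j$ is deleted.

Sort the indices $i\ne j$ into $m+1$ classes, according to which of the sets $C_1,\dots,C_m,\{0\}$ contains $x_i-x_j$. From each class, select $k$ indices whose points are closest to $x_j$, breaking ties arbitrarily. If a class has fewer than $k$ members, select them all. The set $A(x)$ of selected indices has at most $k(5^d+1)$ elements.

Let $i\notin A(x)\cup\{j\}$. The class of $i$ contains $k$ selected indices $l$, each satisfying $\|x_l-x_j\|\le\|x_i-x_j\|$. There are two cases.

1. If the class corresponds to a cone, then lemma 4.1 gives $\|x_i-x_l\|<\|x_i-x_j\|$ for each of these $l$. So $j$ is not among the $k$ nearest neighbours of $i$.
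2. If the class corresponds to $\{0\}$, then these $k$ points $x_l$ all equal $x_i$. So the $i$th summand is $h(x_i,\dots,x_i)$, whether or not $x_j$ is present.

In both cases, deleting $x_j$ leaves the $i$th summand unchanged. The same reasoning applies to $x'$, and the two lists agree after the deletion. Hence $h_{i,n}(x)=h_{i,n}(x')$ for every $i$ outside $A(x)\cup A(x')\cup\{j\}$, a set of at most $b$ elements. $\blacksquare$

### (c) Truncation

*Proof of theorem 1.2.* Put $t=n^{3/8}$ and define

$$
T_n=\frac1n\sum_{i=1}^n h^*_{i,n}\mathbf 1\{|h^*_{i,n}|\le t\},\qquad
R_n=\frac1n\sum_{i=1}^n h^*_{i,n}\mathbf 1\{|h^*_{i,n}|>t\}. \tag{4.1}
$$

Since $H_n^*=T_n+R_n$ has mean zero,

$$
H_n^*=(T_n-\mathcal ET_n)+(R_n-\mathcal ER_n). \tag{4.2}
$$

Each summand of $T_n$ lies in $[-t,t]$. By lemma 3.2, moving one sample point therefore changes $T_n$ by at most $c=2bt/n$, and theorem 3.1 gives

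$$
P\left(|T_n-\mathcal ET_n|>\frac\epsilon2\right)\le2\exp\left(-\frac{\epsilon^2n}{32b^2t^2}\right). \tag{4.3}
$$

For the remainder, the inequality $|y|\mathbf 1\{|y|>t\}\le y^4/t^3$ shows that $\mathcal E|R_n|\le\kappa_n/t^3$. By Markov's inequality,

$$
P\left(|R_n-\mathcal ER_n|>\frac\epsilon2\right)\le\frac{4\,\mathcal E|R_n|}{\epsilon}\le\frac{4\kappa_n}{\epsilon t^3}. \tag{4.4}
$$

Adding (4.3) and (4.4), with $n/t^2=n^{1/4}$ and $t^3=n^{9/8}$, gives (1.4). $\blacksquare$

### (d) Strong convergence

*Proof of theorem 1.1.* If $\kappa_n$ is bounded, then the right-hand side of (1.4) is summable in $n$ for every $\epsilon>0$. By the Borel–Cantelli lemma, $H_n^*=(H_n-\mu_n)/\sigma_n\to0$ almost surely. $\blacksquare$

## 5. Conclusion

Under bounded kurtosis, the strong law for nearest neighbour statistics follows from one geometric fact and one truncation. Because each sample size is treated separately, the proof also applies when $h$ depends on $n$, or when a fresh sample is drawn for each $n$. We do not claim that the exponent $1/8$ is optimal. Nor do we address the variance bound in theorem 1.2 of Evans (2008), which is not needed for the strong law.

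Treating each sample size separately also avoids a difficulty in the original argument. Equation (4.13) of Evans (2008) takes $h_{i,n}^2$ to be independent of the event that $X_{n+1}$ falls in the nearest neighbour ball of $X_i$. This fails in general, since both may depend on the size of that ball. For instance, suppose that the sampling distribution has a density, $k=1$ and $h_{i,n}$ is the probability measure of the ball. Then $h_{i,n}$ has the beta$(1,n-1)$ distribution. Its second moment is $2/(n(n+1))$, whereas its second moment conditional on that event is $6/((n+1)(n+2))$. The proof above shows that the strong law is nevertheless correct.

## Appendix A. Standard results

*Proof of theorem 3.1.* For $0\le j\le n$, let

$$
f_j(x_1,\dots,x_j)=\mathcal Ef(x_1,\dots,x_j,X_{j+1},\dots,X_n),
$$

and for $j\ge1$ let $D_j=f_j(X_1,\dots,X_j)-f_{j-1}(X_1,\dots,X_{j-1})$. Then $Z-\mathcal EZ=D_1+\dots+D_n$. By independence, $D_j$ has conditional mean zero given $X_1,\dots,X_{j-1}$. It is also an average of differences between values of $f$ at lists that differ only in the $j$th entry, so $|D_j|\le c$.

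For real $\lambda$ and $|y|\le c$, convexity gives $e^{\lambda y}\le\cosh(\lambda c)+(y/c)\sinh(\lambda c)$. Hence

$$
\mathcal E(e^{\lambda D_j}\mid X_1,\dots,X_{j-1})\le\cosh(\lambda c)\le e^{\lambda^2c^2/2}. \tag{A1}
$$

Applying this for $j=n,\dots,1$ in turn, we obtain $\mathcal Ee^{\lambda(Z-\mathcal EZ)}\le e^{n\lambda^2c^2/2}$. Markov's inequality with $\lambda=\pm u/(nc^2)$ then bounds each of the two tails by $\exp(-u^2/(2nc^2))$. $\blacksquare$
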